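# A subquadratic algorithm for quasiconcave rank-two cost paths in planar networks with one binary cost vector

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study paths of minimum rank-two monotonic cost when both cost vectors are nonnegative and one is binary. For a planar network with $n$ nodes and a quasiconcave cost, given as a function of the two linear criteria, we find an optimal path deterministically in $O(nk^{2/3}\log^3 n)$ operations and $k$ evaluations of the cost. Here $k\le n$ is the number of linear segments of the parametric distance between the terminals. The algorithm computes all these segments, so the planar single-pair Karp–Orlin problem with nonnegative lengths and parameter is solved in $O(n^{5/3}\log^3 n)$ operations. We also show that an exponent below $3/2$ would yield a subcubic algorithm for minimum-weight triangles.

**Key words:** Global optimization, rank-two monotonicity, parametric shortest path, planar network, Monge matrix.

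## 1. Introduction

Two linear objectives are often combined through a monotonic function such as their product [16]. Kuno [17] studied the minimization of such a function over the $s$-$t$ paths of a network with $n$ nodes and $m$ arcs, where one objective has coefficients 0 and 1. His motivating example is a driving route that is short and passes few intersections. He gave an $O(n^3)$ or $O(nm\log n)$ algorithm for quasiconcave costs, and an $O(nm+n^2\log n)$ algorithm for arbitrary monotonic costs. On a road-like network the two bounds are both $O(n^2\log n)$. This raises a question: *does quasiconcavity make the problem any easier on such networks?*

For a quasiconcave cost it suffices to solve a parametric shortest path problem. The algorithms of Karp and Orlin [13] and Young, Tarjan and Orlin [21] take $O(n^2\log n)$ time on planar networks. The method of Eisner and Severance [5], combined with linear-time planar shortest paths [11], takes $O(nk)$ time when the parametric distance has $k$ segments, and $k$ can be of order $n$. These are the best planar bounds we know of in the literature. Erickson's $O(n\log n)$ algorithm [6] needs the special slopes that arise from planar flows. With unrestricted slopes, $k$ can be $n^{\Omega(\log n)}$ even in the plane [8].

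We obtain the bound $O(nk^{2/3}\log^3 n)$ for planar networks with nonnegative real lengths and arbitrary binary slopes. Planarity and quasiconcavity both matter. Without quasiconcavity, the planar problem contains the verification of $(\min,+)$-convolutions, for which the exponents known to us remain close to 2 [2, 10]. Without planarity, the quasiconcave problem contains the minimum-weight triangle problem on $\Theta(n)$ nodes.

Section 2 reduces the problem to $O(k)$ shortest path computations. Section 3 shows how to find many parametric distances in any network, at a nearly linear cost per pair after preprocessing. In Section 4 we use this to make each of the $O(k)$ computations sublinear in a planar network. Section 5 gives the reductions that limit further improvement, and Section 6 comments on nonbinary vectors.

## 2. Rank-two cost paths and profiles

Let $G=(N,A)$ be a directed network in which $t$ is reachable from $s$, and let $c^1\in R^m_+$ and $c^2\in\{0,1\}^m$. We call $c^1$ the *length*, and call an arc with $c^2=1$ a *hop*. Paths may repeat nodes. Let $X$ be the polyhedron of nonnegative unit flows from $s$ to $t$. The problem of [17] is

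$$\text{(MR2P)}\qquad \text{minimize}\ \{f(x)\mid x\in X\cap Z^m\},$$

where $f$ is *rank-two monotonic* on $X$, that is, $f(x)\ge f(x')$ whenever $c^1x\ge c^1x'$ and $c^2x\ge c^2x'$. It follows that $f(x)=g(c^1x,c^2x)$ for a function $g$ of two variables. We assume that $f$ is supplied in this form. Arithmetic operations and comparisons have unit cost, and evaluations of $g$ are counted separately. As in [17], *Case 1* means that $f$ is quasiconcave, and *Case 2* means that it need not be.

The *line* of a path $P$ is the function $\lambda\mapsto c^1(P)+\lambda c^2(P)$. The *profile* of a pair of nodes is

$$\varphi_{uv}(\lambda)=\min\{c^1(P)+\lambda c^2(P)\mid P\text{ is a }u\text{-}v\text{ path}\},\qquad \lambda\ge0 .$$

Elementary paths attain the minimum. A finite profile is therefore concave and consists of at most $n$ linear segments. We write $\varphi=\varphi_{st}$ and denote its number of segments by $k$. Since the slopes are integers, every breakpoint is smaller than $\Lambda=1+\sum_{e\in A}c^1_e$.

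The next two facts are known [16, 5]. We prove them in the form we need.

PROPOSITION 2.1. *Let $y^i_1+\lambda y^i_2$, $i=1,\dots,k$, be the lines of the segments of $\varphi$. In Case 1 the optimal value of (MR2P) is $\min_i g(y^i_1,y^i_2)$. If $\lambda$ is interior to a minimizing segment, every shortest $s$-$t$ path for $c^1+\lambda c^2$ is optimal.*

*Proof.* Let $x^i$ be the vector of a path with the $i$th line, and let $x\in X$. We have $c^1x+\lambda c^2x\ge\min_i(y_1^i+\lambda y_2^i)$ for all $\lambda\ge0$, and in the limit $c^2x\ge\min_i y^i_2$. By the separation theorem, $(c^1x,c^2x)\in\operatorname{conv}\{y^1,\dots,y^k\}+R^2_+$. Thus some convex combination $\bar x$ of the $x^i$ is no worse than $x$ in either criterion, and $f(x)\ge f(\bar x)\ge\min_i f(x^i)$.

For the last assertion, a line that lies above $\varphi$ and touches it inside a segment is the line of that segment. □

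A *probe* at $\lambda$ returns the line of some shortest $s$-$t$ path for $c^1+\lambda c^2$.

LEMMA 2.2. *The profile $\varphi$ can be found with at most $2k+1$ probes in $[0,\Lambda]$ and $O(k)$ further operations.*

*Proof.* Probe $0$ and $\Lambda$. Consider consecutive probed points $\alpha<\beta$. If one of their lines equals $\varphi$ at both points, it equals $\varphi$ on $[\alpha,\beta]$ by concavity. Otherwise the lines cross strictly between $\alpha$ and $\beta$. We then probe the crossing point and treat both subintervals in the same way.

If $\alpha$ or $\beta$ is interior to a segment, its line is the line of that segment, and no other probed line crosses it inside the segment. Hence, apart from $0$ and $\Lambda$, each open segment and each breakpoint receives at most one probe. □

## 3. Computing many profiles together

In this section the network need not be planar. Let $d^j(u,v)$ be the minimum length of a $u$-$v$ path with exactly $j$ hops. Kuno's algorithm PARAMETRIC_RHS [17, Section 4] finds $d^j(w,v)$, for a fixed node $w$, all $v$ and all $j\le 2h$, in $O(h(m+n\log n))$ operations. It makes one run of Dijkstra's algorithm for each $j$. On the reversed network it finds $d^j(v,w)$. We record the last hop of each computed path, so that its $j$ hops can be listed in $O(j)$ time.

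We run this algorithm to large depth from only a few nodes. Such *hubs* go back to Ullman and Yannakakis [19], and we adapt the deterministic doubling construction of Karczmarz and Sankowski [12]. The related oracle of Vassilevska Williams, Xi, Xu and Zwick [20] takes nearly linear time for one pair and one hop bound. Concavity will give us the entire profile of a pair in about that time.

Call a path *$\lambda$-lean* if it lexicographically minimizes $(c^1+\lambda c^2,\ c^2)$ among paths with the same ends. The following properties are immediate.

* All $\lambda$-lean $u$-$v$ paths have the same number $j$ of hops, and their length is $d^j(u,v)$.
* A subpath of a $\lambda$-lean path is $\lambda$-lean, and it may be exchanged for any other $\lambda$-lean path with the same ends.
* The hops of a $\lambda$-lean path have distinct tails. Otherwise a closed subpath containing a hop could be deleted.

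A set $S\subseteq N$ is an *$h$-hub set* if, for all $u,v$ and $\lambda\ge 0$ such that the $\lambda$-lean $u$-$v$ paths have at least $h$ hops, one of these paths visits $S$.

LEMMA 3.1. *Let $S_h$ be an $h$-hub set. For $w\in S_h$ and $z\in N$ with $d^h(w,z)<\infty$, take the set of tails of the hops on the computed path for $d^h(w,z)$. Let $\mathcal F$ consist of those sets that have $h$ elements. Then any set meeting every member of $\mathcal F$ is a $2h$-hub set.*

*Proof.* Take a $\lambda$-lean path with at least $2h$ hops. Exchange a prefix with exactly $h$ hops for a $\lambda$-lean path that visits some $w\in S_h$. At least $h$ hops follow this visit, so the new path has a subpath from $w$ to some node $z$ with exactly $h$ hops. The computed path for $d^h(w,z)$ has the same line as this subpath. It is therefore $\lambda$-lean, and its set of tails belongs to $\mathcal F$. Substituting it gives the required path. □

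Start with $S_1=N$ and let $h$ run through the powers of two up to $n$. Obtain $S_{2h}$ by repeatedly choosing the node that lies in the most members of $\mathcal F$ not yet met. Each choice meets at least a fraction $h/n$ of these members, and $|\mathcal F|\le n^2$. Hence

$$|S_h|=O((n/h)\log n).\tag{3.1}$$

With counters kept in buckets, the greedy selection takes $O(h|\mathcal F|+n)=O(n^2\log n)$ operations for each $h$.

Put $\varphi^h_{uv}(\lambda)=\min\{d^j(u,v)+j\lambda\mid 0\le j\le 2h\}$.

LEMMA 3.2. *For all $u,v$ and $\lambda\ge0$,*

$$\varphi_{uv}(\lambda)=\min_h\ \min_{w\in S_h}\ \{\varphi^h_{uw}(\lambda)+\varphi^h_{wv}(\lambda)\}.\tag{3.2}$$

*Proof.* Every finite term on the right is the cost of a $u$-$v$ path. Conversely, suppose the $\lambda$-lean $u$-$v$ paths have $j$ hops. If $j=0$, take $h=1$ and $w=u$. Otherwise take $h\le j<2h$. One of these paths visits a node $w\in S_h$, and its parts before and after $w$ each have at most $2h$ hops. □

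THEOREM 3.3. *In any network with $c^1\ge0$ and binary $c^2$, the profiles of $p$ given pairs can be computed in*

$$O\big(n(m+n\log n)\log^2 n+pn\log^2 n\big)$$

*operations. If the arcs carry a constant number of integer labels, each segment can be supplied, within the same bound, with the label sums of a path having its line.*

*Proof.* For each $h$, run PARAMETRIC_RHS to depth $2h$ from and to every node of $S_h$, and construct $S_{2h}$. By (3.1), the total cost is within the first term of the bound. The lower envelope of lines sorted by slope takes linear time to compute. The functions $\varphi^h_{uw}$ and $\varphi^h_{wv}$, for $w\in S_h$ and all $u,v$, are therefore also obtained within that term.

Now fix a pair $(u,v)$. Each sum in (3.2) is concave with $O(h)$ segments, and we compute it in $O(h)$ time by merging two lists of breakpoints. Being concave, the sum is the minimum of the lines of its segments. Thus $\varphi_{uv}$ is the lower envelope of

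$$\sum_h O(h|S_h|)=O(n\log^2n)$$

lines with integer slopes in $[0,4n]$. Keep the lowest line of each slope and take the envelope in $O(n)$ time.

Every line used belongs to a concatenation of two computed paths, so the label sums can be carried along. □

## 4. Planar algorithm for Case 1

From now on $G$ is planar. We may assume that it has no loops and no parallel arcs with the same value of $c^2$, so that $m=O(n)$. Triangulate the underlying simple graph, and add to every edge two opposite arcs with $c^1=n\Lambda$ and $c^2=0$. We keep the original value of $\Lambda$. For $\lambda\le\Lambda$, an elementary $s$-$t$ path of the original network costs less than $n\Lambda$, so the new arcs do not affect any probe.

### 4.1. AUXILIARY NETWORK

We use a theorem of Klein, Mozes and Sommer [14]. There is a constant $r_0$ such that, for $r_0\le r\le n$, the edges of a triangulated biconnected plane graph can be covered in linear time by $O(n/r)$ connected *regions* with the following properties. Each region has at most $r$ nodes. Only $O(\sqrt r)$ of them, its *boundary nodes*, belong to other regions. The boundary nodes lie on $O(1)$ faces of the region, called its *holes*.

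We declare $s$ and $t$ to be boundary nodes, designating an incident face as a hole if necessary. In each region we assign every boundary node to one hole on which it lies. Inside each hole we draw a small disc and join the assigned nodes to it by disjoint curves. This puts those nodes in a cyclic order.

For each ordered pair $H,H'$ of distinct holes of a region, fix a simple curve $\gamma$ between their discs. Let it follow a simple path of the dual graph and avoid the connecting curves of $H$ and $H'$. Label an arc $+1$ or $-1$ if it crosses $\gamma$, according to the direction, and $0$ otherwise. The label sum of a path is its *winding number* for $(H,H')$. None of this depends on $\lambda$.

Let $\varphi^R_{uv}$ denote a profile within region $R$. It is finite because of the added arcs. Apply Theorem 3.3 to the $O(r)$ pairs of boundary nodes of each region. This takes $O(r^2\log^3r)$ operations per region, and

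$$O(nr\log^3 n)\tag{4.1}$$

operations in all. Afterwards, a *look-up* for $(R,u,v,\lambda)$ takes $O(\log n)$ time by binary search. It returns the line and the winding numbers of one shortest $u$-$v$ path in $R$.

The auxiliary network $G(\lambda)$ is the dense distance graph of [7]. Its nodes are the boundary nodes. For each region $R$ and distinct boundary nodes $u,v$ of $R$, it has an arc $(u,v)$ of length $\varphi^R_{uv}(\lambda)$. Every $s$-$t$ path splits at boundary nodes into subpaths lying in single regions. Hence the distance from $s$ to $t$ in $G(\lambda)$ is $\varphi(\lambda)$ for $0\le\lambda\le\Lambda$.

### 4.2. MONGE BLOCKS

The network $G(\lambda)$ may have order $n$ arcs, so a probe must leave most of them unread. A matrix $M$ is *Monge* if

$$M_{ij}+M_{i'j'}\le M_{ij'}+M_{i'j}\qquad(i\le i',\ j\le j').$$

A *block* is a complete bipartite set of arcs, with ordered tails (rows) and ordered heads (columns), whose length matrix is Monge. Its *size* is the number of rows plus the number of columns.

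LEMMA 4.1 (Fakcharoenphol and Rao [7]; Gawrychowski and Karczmarz [9]). *Suppose that the arcs of a strongly connected network with nonnegative lengths are covered by given blocks of total size $\sigma$. Then a shortest path can be found with $O(\sigma\log\sigma)$ operations and readings of arc lengths.*

*Proof.* Section 3 of [9] gives the following data structure for an $a\times b$ Monge matrix. Rows are activated one at a time, each with an additive offset. The structure reports the smallest entry lying in an active row and an unextracted column. It can extract that column and name the row, provided that no inactive row, with its eventual offset, contains a smaller entry. Any sequence of operations costs $O((a+b)\log(a+b))$, including initialization.

Run Dijkstra's algorithm with one such structure for each block and a heap of the reported minima. When a node is settled, activate its rows with its distance as offset. The proviso holds because the lengths are nonnegative and no unsettled node is closer than the current minimum. □

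It remains to find the blocks. The difficulty lies in the arcs between two different holes. For fixed lengths one can cut the region along shortest paths [18], but those paths change with $\lambda$.

Nor can the blocks be found from a few distances alone. Suppose that every node of one hole reaches every node of the other through a central node at cost 2, while a single pair is joined directly at cost 1. This can be drawn in the plane for any choice of the pair, and finding the pair may require reading the whole distance matrix. Winding numbers supply the missing information.

Fix $\lambda$, a region $R$, and distinct holes $H,H'$ with $a\ge1$ and $b\ge1$ assigned nodes. Removing the two discs from the sphere leaves an annulus. Cut it along $\gamma$ and glue copies indexed by $Z$ into an infinite strip, so that an arc labelled $+1$ leads into the next copy. Number the nodes of $H$ as $u_0,\dots,u_{a-1}$ and those of $H'$ as $v_0,\dots,v_{b-1}$, both in the direction of increasing copy index.

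For integers $i$ and $j$, let $\delta(i,j)$ be the distance in the strip from $u_{i\bmod a}$ in copy $\lfloor i/a\rfloor$ to $v_{j\bmod b}$ in copy $\lfloor j/b\rfloor$. It is finite, since $R$ is strongly connected and contains a cycle separating the holes that can be traversed in either direction. Clearly $\delta(i+a,j+b)=\delta(i,j)$.

If $i<i'$ and $j<j'$, a path from position $i$ to position $j'$ must share a node with a path from $i'$ to $j$. Exchanging their final parts shows that $\delta$ is Monge. Moreover, projecting and lifting paths gives

$$\varphi^R_{u_{i\bmod a},\,v_{j\bmod b}}(\lambda)=\min_{\omega\in Z}\delta(i,j+\omega b).$$

Call $(i,j)$ *tight* if this minimum equals $\delta(i,j)$. If a look-up for $(u_i,v_j)$ returns winding number $\omega$, then $(i,j+\omega b)$ is tight.

LEMMA 4.2. *Let $i_1\le i\le i_2$ and $j_1\le j\le j_2$. If $(i_1,j_2)$ and $(i_2,j_1)$ are tight, then so is $(i,j)$.*

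*Proof.* Put

$$\Delta(i,j)=\delta(i,j+b)-\delta(i,j)=\delta(i-a,j)-\delta(i,j).$$

By the Monge inequality, the first expression is nonincreasing in $i$ and the second is nondecreasing in $j$. In particular, $\omega\mapsto\delta(i,j+\omega b)$ is convex. Thus $(i,j)$ is tight if and only if $\Delta(i,j-b)\le0\le\Delta(i,j)$. Under the hypotheses,

$$\Delta(i,j-b)\le\Delta(i_1,j_2-b)\le0\le\Delta(i_2,j_1)\le\Delta(i,j).\qquad\square$$

LEMMA 4.3. *For any $\lambda\ge0$, the arcs of $G(\lambda)$ belonging to one region can be covered by blocks of total size $O(\sqrt r\log r)$. The blocks can be found with $O(\sqrt r\log r)$ look-ups and operations, however the look-ups break ties.*

*Proof.* There are $O(1)$ ordered pairs of holes, and we treat each separately.

*Distinct holes.* For each row $0\le i<a$ we first find $b$ consecutive tight columns. Maintain an interval $[j_-,j_+]$ of tight columns, starting from a single column given by a look-up. While the gap $\{j_++1,\dots,j_-+b-1\}$ is nonempty, take its middle element $z$ and look up $(u_i,v_{z\bmod b})$. This gives a tight column $j\equiv z\pmod b$. If $j\ge z$, set $j_+:=z$. Otherwise $j\le z-b$, and we set $j_-:=z-b$.

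The enlarged interval is tight by Lemma 4.2, and the gap is at least halved. After $O(\log r)$ look-ups we have a tight interval $[\ell(i),\ell(i)+b)$.

We next make these intervals monotone. Extend $\ell$ by $\ell(i+a)=\ell(i)+b$, which preserves tightness, and put

$$L(i)=\min_{i'\ge i}\ell(i').$$

The minimum is attained at some $i'<i+a$, so one backward scan computes $L(0),\dots,L(a-1)$. The function $L$ is nondecreasing, and $L(a)=L(0)+b$. Apply Lemma 4.2 to $(i,\ell(i)+b-1)$ and $(i',L(i))$, where $i'$ attains the minimum. It shows that every cell of the band

$$B=\{(i,j)\mid 0\le i<a,\ L(i)\le j<L(i)+b\}$$

is tight.

The band represents each arc from $H$ to $H'$ exactly once. It meets at most $2b$ columns, each in an interval of rows. Split each of these intervals into $O(\log r)$ dyadic intervals. For each dyadic interval $I$, form the submatrix with rows $I$ and with those columns whose splitting uses $I$. It is a submatrix of $\delta$, hence Monge. Its cells are tight, so its entries are the arc lengths in $G(\lambda)$. Each row and each column occurs in $O(\log r)$ such blocks.

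*A single hole.* Let its nodes be $u_0,\dots,u_{a-1}$ in cyclic order. If $i<i'<j<j'$ or $j<j'<i<i'$, then any $u_i$-$u_j$ path meets any $u_{i'}$-$u_{j'}$ path. Hence a submatrix of the distance matrix lying entirely above or entirely below the diagonal is Monge once its columns are reversed. Each column meets either triangle in an interval of rows, and the same dyadic splitting applies. □

### 4.3. DESCRIPTION OF THE ALGORITHM

The best region size depends on $k$, which we guess by doubling.

**algorithm** PLANAR_PROFILE
**begin**
&emsp;triangulate $G$ and add the arcs of length $n\Lambda$; $K:=1$;
&emsp;**repeat**
&emsp;&emsp;$r:=\max\{r_0,\lceil K^{2/3}\rceil\}$;
&emsp;&emsp;divide $G$ into regions and tabulate their profiles and winding numbers;
&emsp;&emsp;run the procedure of Lemma 2.2 for at most $2K+1$ probes,
&emsp;&emsp;&emsp;answering each in $G(\lambda)$ by Lemmas 4.3 and 4.1;
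&emsp;&emsp;$K:=2K$
&emsp;**until** the procedure has determined $\varphi$;
&emsp;choose a segment of $\varphi$ that minimizes $g$, and a point $\lambda$ in its interior;
&emsp;return a shortest $s$-$t$ path for $c^1+\lambda c^2$ in the original network
**end**;

THEOREM 4.4. *Let $G$ be planar, $c^1\ge0$ and $c^2$ binary. PLANAR_PROFILE computes the $k$ segments of $\varphi$ deterministically in*

$$O(nk^{2/3}\log^3n)\subseteq O(n^{5/3}\log^3 n)$$

*operations. If $f=g(c^1x,c^2x)$ is rank-two monotonic and quasiconcave, it solves (MR2P) within this bound, using $k$ evaluations of $g$.*

*Proof.* We may assume that $n$ exceeds a suitable constant, so that $r\le n$ throughout. By Lemma 4.3, the blocks of all regions have total size $\sigma=O((n/\sqrt r)\log n)$. Finding them and applying Lemma 4.1 takes $O(\sigma\log n)$ look-ups and operations. This yields a shortest $s$-$t$ path in $G(\lambda)$, and the sum of the lines of its arcs answers the probe. One probe therefore costs $O((n/\sqrt r)\log^3n)$.

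Together with (4.1), the round with guess $K$ costs

$$O\big((nr+Kn/\sqrt r)\log^3n\big)=O(nK^{2/3}\log^3n).$$

By Lemma 2.2, the loop ends no later than the first round with $K\ge k$. The costs form a geometric series, which gives the bound. Proposition 2.1 shows that the returned path is optimal. □

## 5. Limits to further improvement

The networks in this section are acyclic, and every node is reachable from $s$. We may then use lengths of either sign and costs of the form $c^1x+\theta(c^2x)$, where $\theta$ is any piecewise linear function with finitely many pieces.

To *normalize* such an instance, subtract a large $\mu$ from the length of every hop and add $\mu h$ to $\theta(h)$. This makes $\theta$ nondecreasing and preserves concavity. Then replace the lengths by reduced lengths with respect to the distances from $s$. These are nonnegative, and all $s$-$t$ paths change by the same known constant.

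A *fan* with pairs $(h_i,w_i)$ is a chain of hops of length zero, with an exit arc after the first $h_i$ hops for each $i$. This exit has length $w_i$ and is not a hop. The exits may end at distinct nodes or at a common node.

Indices below range over $0,\dots,q-1$. The *minimum-weight triangle problem of order $q$* asks for $\min_{i,j,l}(U_{ij}+V_{jl}+T_{li})$, where the three matrices have entries in $[0,W]$ and $W>0$. The following proposition is a small adaptation of the reductions of Kociumaka and Polak [15] for hop-bounded paths.

PROPOSITION 5.1. (a) *Computing $\min_{i,j}(\alpha_i+\beta_j+\theta_{i+j})$ for given sequences reduces in linear time to Case 2 on a series-parallel network with $O(q)$ nodes.*

(b) *The minimum-weight triangle problem of order $q$ reduces in $O(q^2)$ time to Case 1 on a general network with $O(q)$ nodes.*

*Proof.* (a) Put two fans in series, with pairs $(i,\alpha_i)$ and $(j,\beta_j)$, each having a common end. Let $\theta$ interpolate the third sequence.

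(b) Join four layers of $q$ nodes by arcs with length matrices $U,V,T$ and no hops. Connect $s$ to node $i$ of the first layer by a fan with pairs $(i,Qi^2)$. Connect the last layer to $t$ by a reversed copy of this fan. Let $\theta$ interpolate $-Qh^2/2$ at $h=0,\dots,2q$. A path through $i,j,l,i'$ costs $Q(i-i')^2/2+U_{ij}+V_{jl}+T_{li'}$, so $Q>6W$ forces $i=i'$. □

The decision version of the problem in (a) is subquadratically equivalent to $(\min,+)$-convolution [4]. An extension of Theorem 4.4 to Case 2 would solve it in $O(q^{5/3}\log^3q)$ time.

We now turn to Case 1 in the plane. Abboud and Dahlgaard [1] encode a matrix product by updates and queries on two mirrored grids. We use such a pair of grids and let the single parameter $\lambda$ perform both the updates and the queries. The first step is a standard realization of Monge matrices (compare [3]).

LEMMA 5.2. *For every $q\times q$ Monge matrix $M$ there is an acyclic plane network with $O(q^2)$ nodes and no hops in which the distance from input $i$ to output $j$ is $M_{ij}$. It can be drawn with the inputs on the left and the outputs on the right, both in order from top to bottom.*

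*Proof.* Take a grid with arcs $(i,j)\to(i,j+1)$ of length $M_{i,j+1}-M_{ij}$ and arcs $(i,j)\to(i-1,j)$ of length zero. Input $i$ enters $(i,0)$ by an arc of length $M_{i0}$. Output $j$ is reached from $(0,j)$ by an arc of length zero drawn around the top right corner.

A path from input $i$ to output $j$ crosses each of the first $j$ column gaps once, in a row of index at most $i$. By the Monge inequality, row $i$ is a cheapest choice for every gap. Staying in that row until column $j$ costs $M_{ij}$. □

THEOREM 5.3. *The minimum-weight triangle problem of order $q$ reduces in $O(q^2)$ time to Case 1 on a planar network with $O(q^2)$ nodes, with a concave $g$ that can be evaluated in $O(\log q)$ time. The whole $(\min,+)$-product of $U$ and $V$ can be read from the profile of this network.*

*Proof.* Put $Q=2W(q^2+2)$ and $\psi(i)=qi(i+1)-i$. Place the following stages from left to right, joining consecutive stages by $q$ parallel wires. An arrow indicates whether the wire indices increase ($\uparrow$) or decrease ($\downarrow$) from top to bottom.

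1. A fan from $s$ reaches wire $i_1$ ($\downarrow$) with $i_1q$ hops and length zero.
2. A grid leads from $i_1$ to $l_1$ ($\uparrow$) with distance $Q(i_1q+l_1)^2$.
3. Wire $l_1$ passes through $l_1$ hops of length zero.
4. A grid leads from $l_1$ to $j$ ($\uparrow$) with distance $V_{jl_1}-2Wjl_1$.
5. Wire $j$ passes through a fan with a common end and pairs $(i_2,\ Q\psi(i_2)+U_{i_2j})$.
6. A grid leads from $j$ to $l_3$ ($\downarrow$) with distance $2Wjl_3$.
7. Wire $l_3$ passes through $l_3$ hops of length zero.
8. A grid leads from $l_3$ to $i_3$ ($\uparrow$) with distance $Q(i_3q+l_3)^2$.
9. A reversed fan leads from $i_3$ to $t$ with $i_3q$ hops and length zero.

In stages 2, 6 and 8 the mixed term has a positive coefficient and the two orders are opposite, so the matrices are Monge. In stage 4 the term $-2Wjl_1$ outweighs the mixed second differences of $V$, which are at most $2W$. Lemma 5.2 therefore supplies all four grids. The network is planar, and every stage has $O(q^2)$ nodes.

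Fix $i$ and $l$, and write $h=iq+l$, $h_1=i_1q+l_1$ and $h_3=i_3q+l_3$. At the parameter value $-2Qh$, the cheapest path with given indices costs

$$Q\big[(h_1-h)^2+(h_3-h)^2-2h^2+\psi(i_2)-2hi_2\big]+2Wj(l_3-l_1)+U_{i_2j}+V_{jl_1}.$$

Increasing $i_2$ by one changes the bracket by $2q(i_2+1)-1-2h$. This is negative for $i_2<i$ and positive otherwise. The bracket is thus an integer that is minimized exactly when $h_1=h_3=h$ and $i_2=i$.

The remaining terms are always at least $-2Wq^2$, and they are at most $2W$ when the bracket is minimal. By the choice of $Q$, a shortest path minimizes the bracket, and so $l_1=l_3=l$.

Normalize with $\mu=2Qq^2$ and put $\lambda_{il}=\mu-2Q(iq+l)>0$. We obtain

$$\varphi(\lambda_{il})=\beta_{il}+\min_j(U_{ij}+V_{jl}),$$

where the numbers $\beta_{il}$ are known. This proves the assertion about the product. Finally, define

$$g(y_1,y_2)=\min_{i,l}\{y_1+\lambda_{il}y_2-\beta_{il}+T_{li}\}.$$

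This function is concave and nondecreasing in both variables. Its minimum over all paths is the minimum triangle weight. After computing one lower envelope of $q^2$ lines with sorted slopes, we can evaluate it by binary search. □

Consequently, solving planar Case 1 with $O(n^{3/2-\varepsilon})$ operations and evaluations, for some $0<\varepsilon\le1/2$, would solve the triangle problem in $O(q^{3-2\varepsilon}\log q)$ time. This does not rule out such a bound, since Alman and Vassilevska Williams [2] have recently obtained subcubic algorithms by algebraic methods. We know of no subcubic combinatorial algorithm, however, so the theorem is a barrier for methods of the kind used here.

## 6. Concluding remark

Kuno's treatment of a nonnegative integer vector $c^2$ subdivides each arc into hops [17, Section 5]. Subdivision preserves planarity and the profile. With $C=\sum_e c^2_e$, Theorem 4.4 therefore solves the planar quasiconcave problem for such vectors in $O((n+C)k^{2/3}\log^3(n+C))$ operations.

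We have not closed the gap between the exponent $5/3$ of Theorem 4.4 and the barrier at $3/2$ of Theorem 5.3. The former comes from balancing the $O(r^2\log^3 r)$ cost of tabulating a region against the cost of the probes. If a representation supporting the same look-ups could be built in $r^{3/2}\log^{O(1)}r$ time, the algorithm of Section 4 would reach the exponent $3/2$.

## References

1. Abboud, A. and Dahlgaard, S. (2016), Popular conjectures as a barrier for dynamic planar graph algorithms, *Proceedings of FOCS*; arXiv:1605.03797.
2. Alman, J. and Vassilevska Williams, V. (2026), Truly subquadratic 3SUM and truly subcubic APSP via triangles in sparse lopsided graphs, arXiv:2610.06783.
3. Chang, H.-C. and Ophelders, T. (2020), Planar emulators for Monge matrices, *Proceedings of CCCG*.
4. Cygan, M., Mucha, M., Węgrzycki, K. and Włodarczyk, M. (2019), On problems equivalent to (min,+)-convolution, *ACM Transactions on Algorithms* 15: Article 14.
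5. Eisner, M.J. and Severance, D.G. (1976), Mathematical techniques for efficient record segmentation in large shared databases, *Journal of the ACM* 23: 619–635.
6. Erickson, J. (2010), Maximum flows and parametric shortest paths in planar graphs, *Proceedings of SODA*.
7. Fakcharoenphol, J. and Rao, S. (2006), Planar graphs, negative weight edges, shortest paths, and near linear time, *Journal of Computer and System Sciences* 72: 868–889.
8. Gajjar, K. and Radhakrishnan, J. (2019), Parametric shortest paths in planar graphs, *Proceedings of FOCS*; arXiv:1811.05115.
9. Gawrychowski, P. and Karczmarz, A. (2016), Improved bounds for shortest paths in dense distance graphs, arXiv:1602.07013.
10. Hajiaghayi, M., Mittal, D. and Seddighin, S. (2026), Barely monotone (min,+)-convolution in truly subquadratic time, arXiv:2610.10503.
11. Henzinger, M.R., Klein, P., Rao, S. and Subramanian, S. (1997), Faster shortest-path algorithms for planar graphs, *Journal of Computer and System Sciences* 55: 3–23.
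12. Karczmarz, A. and Sankowski, P. (2021), A deterministic parallel APSP algorithm and its applications, *Proceedings of SODA*; arXiv:2101.02311.
13. Karp, R.M. and Orlin, J.B. (1981), Parametric shortest path algorithms with an application to cyclic staffing, *Discrete Applied Mathematics* 3: 37–45.
14. Klein, P.N., Mozes, S. and Sommer, C. (2013), Structured recursive separator decompositions for planar graphs in linear time, *Proceedings of STOC*; arXiv:1208.2223.
15. Kociumaka, T. and Polak, A. (2023), Bellman–Ford is optimal for shortest hop-bounded paths, *Proceedings of ESA*; arXiv:2211.07325.
16. Konno, H., Thach, P.T. and Tuy, H. (1997), *Optimization on Low Rank Nonconvex Structures*, Dordrecht: Kluwer Academic Publishers.
17. Kuno, T. (1999), Polynomial algorithms for a class of minimum rank-two cost path problems, *Journal of Global Optimization* 15: 405–417.
18. Mozes, S. and Wulff-Nilsen, C. (2010), Shortest paths in planar graphs with real lengths in $O(n\log^2n/\log\log n)$ time, *Proceedings of ESA*; arXiv:0911.4963.
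19. Ullman, J.D. and Yannakakis, M. (1991), High-probability parallel transitive-closure algorithms, *SIAM Journal on Computing* 20: 100–125.
20. Vassilevska Williams, V., Xi, Z., Xu, Y. and Zwick, U. (2025), All-hops shortest paths, *Proceedings of SODA*; arXiv:2410.23617.
21. Young, N.E., Tarjan, R.E. and Orlin, J.B. (1991), Faster parametric shortest path and minimum-balance algorithms, *Networks* 21: 205–221.
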